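# Complete and Average Linkage on the Line Are Stable in Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete and average linkage are discontinuous functions of their input. We prove that for samples on the real line their *distributions* are nevertheless stable. Among densities on compact intervals with a common Lipschitz constant and common positive upper and lower bounds, the law of the dendrogram of $n$ independent observations is a Hölder continuous function of the population, uniformly in $n$. Dendrograms are compared in the Gromov-Hausdorff distance. For these densities a smoothed bootstrap therefore estimates the law of the dendrogram consistently, although the dendrogram does not concentrate. The proof rests on a universality theorem: in terms of ranks, the clusters with about $T$ points are distribution-free up to an error that is a power of $T/n$. We also deduce that neither method locates a valley at which a density on the line is positive and locally Lipschitz.

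**Keywords:** hierarchical clustering, average linkage, complete linkage, stability, Gromov-Hausdorff distance

## 1. Introduction

Of the three classical agglomerative methods, single linkage (SL) has a satisfactory theory, while complete linkage (CL) and average linkage (AL) are usually preferred in practice. Carlsson and Mémoli (2010) made this contrast precise. They regarded a method as a map $\mathfrak T$ from finite metric spaces to finite ultrametric spaces and proved the following.

**Theorem 1 (Carlsson and Mémoli, 2010, Proposition 26)** *Single linkage is 1-Lipschitz for the Gromov-Hausdorff distance $d_{GH}$.*

They deduced that the SL dendrogram of a growing sample converges to a limit determined by the support of the population. They also observed that CL and AL are discontinuous, so the same argument says nothing about these methods. Martínez-Pérez (2013) recovered continuity of CL and AL at ultrametric inputs, but a sample from a density on an interval is far from ultrametric.

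A statistician does not need two particular data sets to give similar dendrograms. It is enough that two similar populations give similar *distributions* of dendrograms. Without this property, uniformly in the sample size, simulation from a fitted model might say nothing about the variability of the observed tree. We establish the property for CL and AL in one dimension.

### 1.1 Stability in Distribution

Let $\mathcal D(K)$ be the class of probability measures whose support is a compact interval, on which they have a $K$-Lipschitz density with values in $[1/K,K]$. Write $Q_\mu$ for the quantile function of $\mu$, and put $W_\infty(\mu,\nu)=\sup|Q_\mu-Q_\nu|$.

**Theorem 2** *Let $\mathfrak T$ be complete or average linkage. There are an absolute constant $\alpha>0$ and constants $C=C(K)$ with the following property. For all $\mu,\nu\in\mathcal D(K)$ and all $n$, an i.i.d. $n$-sample $X$ from $\mu$ and an i.i.d. $n$-sample $Y$ from $\nu$ can be coupled so that*
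$$\mathbb E\,d_{GH}\big(\mathfrak T(X),\mathfrak T(Y)\big)\le C\,W_\infty(\mu,\nu)^\alpha .$$

The point is that $C$ does not depend on $n$. Heuristically, a smooth deformation of the sample reverses a bounded number of decisions at each of about $\log n$ scales, and any reversal may alter later decisions. We do not try to show that these errors die out. We show that a reversed decision can be reproduced by a change in the data that is statistically almost undetectable.

### 1.2 Universality

CL and especially AL are often credited with some sensitivity to density; see Carlsson and Mémoli (2010, §3.6). Theorem 11 limits this sensitivity. For populations in $\mathcal D(K)$, the partition of the ranks into clusters of about $T$ points has the same law as for uniform data, up to an error $C(T/n)^\alpha$. Hartigan (1981, 1985) judged linkage methods by their ability to find regions of high density, with a negative verdict on CL and AL. Corollary 16 gives a quantitative form of this verdict at every point where a density on the line is positive and locally Lipschitz.

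Related processes have been studied by Faggionato et al. (2012), Khaniha and Baccelli (2025) and Dey et al. (2025). The first and third of these papers obtain universal scaling limits for stochastic merging rules on the line. None treats CL or AL.

Several of our tools are classical. We use the reciprocal nearest neighbor principle (see Murtagh, 1983), the counting of monotone chains (see Daley and Last, 2005), and the argument behind Poincaré recurrence. Our use of reflection symmetry resembles self-duality in planar percolation. The notion of stability is analogous to statistical stability in dynamics (Alves and Viana, 2002).

### 1.3 Organization of the Paper

§2 fixes notation and §3 describes CL and AL on the line. §4 shows that the range of influence is comparable to the cluster size at every scale. §5 contains the universality theorem, the proof of Theorem 2 and its consequences, and §6 lists open questions. Symbols are collected in Appendix A, and the longer proofs are in Appendix B.

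## 2. Background and Notation

We identify a dendrogram with the ultrametric whose value at two points is the height at which they are merged. The distance $d_{GH}$ is half the infimal distortion of a correspondence. In particular, for two ultrametrics $u,u'$ on one set it is at most $\max|u-u'|$.

Samples are listed in increasing order, and clusters are identified with sets of ranks. If $\mu\in\mathcal D(K)$, then $Q_\mu'$ takes values in $[1/K,K]$ and is $K^4$-Lipschitz.

The squared Hellinger distance between densities $f,g$ is $\int(\sqrt f-\sqrt g)^2$. The total variation distance between two product measures is at most the square root of the sum of the squared Hellinger distances between their factors. We freely use maximal couplings, and glue couplings along a common marginal.

The letter $C$ denotes a constant that depends at most on $K$ and may change from line to line. It is absolute when it appears as an exponent. The letter $\alpha$ denotes an absolute positive constant that may be decreased. Integer parts are omitted. An event is **negligible** if its probability is $O(n^{-k})$ for every $k$.

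## 3. Hierarchical Clustering on the Line: Formulation

### 3.1 Cuts and Heights

A **window** is an interval $[p,q]$ of integers, whose elements are called **cuts**. A **gap sequence** $(\omega_i)_{p<i<q}$ of positive numbers describes points $x_{p+1}<\dots<x_q$ with $x_{i+1}-x_i=\omega_i$. Two cuts $a<b$ bound the **block** $(a,b]=\{a+1,\dots,b\}$.

On the line, CL and AL merge only adjacent blocks. We define the **height** of the merger of $(a,b]$ with $(b,c]$ by
$$h(a,b,c)=\sum_{a<i<c}\omega_i\quad\text{(CL)},\qquad h(a,b,c)=2\sum_{a<i<c}\min\Big\{\frac{i-a}{b-a},\frac{c-i}{c-b}\Big\}\,\omega_i\quad\text{(AL)}.$$
For AL this is twice the usual linkage value. In both cases $h$ increases with $c$ and decreases with $a$. We also write $h(B,B')$ for adjacent blocks. All gap sequences are assumed free of ties, meaning that heights with different pairs $(a,c)$ differ. This holds almost surely in every random model below.

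The **ordinary procedure** starts with all cuts present. An interior cut $b$ with current neighbors $a,c$ has height $h(a,b,c)$. The interior cut of least height is removed, at a time equal to that height, and this step is repeated. Let $\Gamma_t$ be the set of cuts present at time $t$, including the two ends. A **cluster** is a block between consecutive cuts of some $\Gamma_t$.

A **quadruple** $a<b<c<d$ has **span** $d-a$. Its **margin** and **imbalance** are
$$\gamma=h(a,b,c)-h(b,c,d),\qquad \Delta=(b-a)-(d-c).$$
The next lemma shows that the signs of two margins certify a merger, regardless of the order in which mergers elsewhere take place.

**Lemma 3**

(a) *If $(a,b]$ and $(b,c]$ are clusters, then $b$ is removed no earlier than time $h(a,b,c)$.*

(b) *Suppose also that there are clusters $(a^-,a]$ and $(c,c^+]$ with $h(a,b,c)<\min\{h(a^-,a,b),h(b,c,c^+)\}$. The condition on one side is omitted at an end of the window. Then $(a,c]$ is a cluster, formed at time $h(a,b,c)$.*

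(c) *A partition into clusters formed by time $t$, all of whose interior cuts have height greater than $t$, is $\Gamma_t$.*

**Proof** When $b$ is removed, the blocks next to it contain $(a,b]$ and $(b,c]$. This gives (a), and hence (c). In (b), part (a) shows that $a$ and $c$ outlive time $h(a,b,c)$. While they are present, $b$ has height at most $h(a,b,c)$. So $b$ is removed first, with neighbors $a$ and $c$. ∎

### 3.2 Erosion

We need to know which part of the hierarchy can be computed from a window alone.

**Definition 4** *The **erosion** of a window runs like the ordinary procedure, with one change. Call the two extreme cuts of the current set the **walls**. If the interior cut of least height is adjacent to a wall, that wall is deleted and the cut becomes the new wall. The window is **exhausted** when its last interior cut is selected, and it **survives** to time $t$ if it is not exhausted by then. The interior cuts present at time $t$ are its **$t$-barriers**.*

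**Lemma 5** *Let $J\subset I$ be windows. Run the erosion on $J$ and either procedure on $I$. Until $J$ is exhausted, the cuts of the second process strictly between the walls of the first are interior, and they are exactly the interior cuts of the first. Every block of the erosion of $J$ is a cluster of $I$.*

Thus a $t$-barrier is present at time $t$ whatever the gaps outside its window are. Up to that time, the procedure on either side of it depends only on the gaps on that side.

### 3.3 The Size of the Blocks

A gap sequence is **$\Lambda$-regular** if every sum of $m$ consecutive gaps is within $\Lambda\sqrt m$ of $m$. An AL height is twice an average of such sums. Hence for both methods regularity gives
$$|h(a,b,c)-(c-a)|\le 3\Lambda\sqrt{c-a}.\tag{1}$$
By Bernstein's inequality, polynomially many in $n$ independent standard exponential gaps are $\log^2n$-regular outside a negligible event.

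**Lemma 6** *Let the gaps be $\Lambda$-regular, with $\Lambda$ larger than an absolute constant, and let $t\ge\Lambda^3$. If either procedure has an interior cut at time $t$, then its blocks at that time have sizes in $[t/10,2t]$, and all its cuts belong to $\Gamma_{t/20}$.*

## 4. A Locality Theorem for CL and AL

In this section the gaps are independent standard exponentials. Let $D(t)$ be the least length of a window that survives to time $t$ with probability at least $1/2$. By Lemma 5 and independence,
$$\mathbb P(\text{a window of length }\ell\text{ is exhausted by time }t)\le 2^{-\lfloor \ell/D(t)\rfloor}.\tag{2}$$
Call a cut $z$ **$(s,r)$-marked** if it is an $s$-barrier of $[z-r,z+r]$. Marks allow us to treat distant cuts as independent.

**Lemma 7** *Let $r\ge6$.*

(a) *A given cut is $(s,r)$-marked with probability at most $4/s$.*

(b) *In a window $I$, every cut of $\Gamma_s$ at distance at least $r$ from the ends is $(s,r)$-marked, except with probability $C(|I|/r)\,2^{-r/(3D(s))}$.*

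(c) *Let $z_0<\dots<z_{k+1}$ be at least $3r$ apart. Their marks are independent. Given the gaps that determine these marks, the vector $(h(z_{j-1},z_j,z_{j+1}))_{1\le j\le k}$ has density at most $(C/\sqrt r)^k$. If $k=2$, the margin has conditional density at most $C/\sqrt r$.*

**Theorem 8** *There is an absolute constant $C$ such that $D(t)\le Ct$ for all $t\ge1$.*

**Remark 9 (Why influence stays local)** A wall travels far only along a run of clusters whose heights increase in the direction of travel. Such a run keeps its orientation as it coarsens, so it stops any wall coming the other way. By reflection symmetry, a suitable window therefore stops walls from a given side with probability at least about $1/2$, at every scale.

A quadruple is **active** if its four cuts are consecutive at some time. Locality implies that close decisions are rare.

**Lemma 10** *Put $\Lambda=\log^2n$ and run either procedure on a window $I$ of length at most $n$. Let $1\le m\le|I|/2$, let $W$ be an interval of length at least $m$, and let $w>0$. The probability that some active quadruple with $b\in W$ and span in $[m,2m)$ has $|\gamma|\le w$ is at most*
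$$\Lambda^C\,|W|\,w/m^2$$
*plus a negligible term. If $m\ge\Lambda^4$ and $w\ge1$, the same bound holds for large $n$ when $\gamma$ is evaluated on a fixed gap sequence bounded below by $1/K$.*

## 5. Universality and Stability in Distribution

### 5.1 A Universality Theorem

Let $\omega$ denote a sequence of independent standard exponential gaps on $[0,n]$.

**Theorem 11** *Let $X$ be an $n$-sample from $\mu\in\mathcal D(K)$ and let $1\le T\le n$. For each of the following statements there is a coupling of $X$ and $\omega$ under which it holds with probability at least $1-C(T/n)^\alpha$.*

1. *Every block of $\Gamma_T(\omega)$ is a cluster of $X$.*
2. *Every block of $\Gamma_T(\omega)$ that meets $[n/4,3n/4]$ is a cluster of every tie-free set obtained from $X$ by adding finitely many points outside $[X_1,X_n]$.*

**Remark 12 (Interpretation of the statement)** The law of $\Gamma_T(\omega)$ does not involve $\mu$. For $T\ge\log^6n$, with $T/n$ small, its blocks have between $T/10$ and $2T$ points outside a negligible event. The density affects the heights at which these clusters appear, but it has little effect on the law of their ranks.

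### 5.2 The Proof of Theorem 2

Put $\delta=W_\infty(\mu,\nu)$. The dendrograms have diameter at most $K$, so we may assume that $\delta$ is small.

Suppose first that $\delta\le n^{-12}$. Take $X_i=Q_\mu(U_i)$ and $Y_i=Q_\nu(U_i)$, where the $U_i$ are uniform order statistics and $U_{n+1}=1$. Corresponding margins differ by at most $8\delta$. The margin of $(a,b,c,d)$ is linear in $X_d$, with coefficient at least $1/n$ in absolute value. Given the other points, $X_d$ has density at most $K/(U_{d+1}-U_{d-1})$, and this bound has mean $Kn$. So all margins exceed $8\delta$ in absolute value except with probability $Cn^6\delta\le C\delta^{1/2}$. In that case Lemma 3 shows that $X$ and $Y$ have the same clusters, and their ultrametrics differ by at most $4\delta$.

Now suppose that $\delta>n^{-12}$. Put
$$\delta'=\delta+n^{-1/3}\le2\delta^{1/36},\qquad \rho=\delta'^{\,1/40},\qquad T=\rho n.$$
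Couple both samples to the same $\omega$ by Theorem 11. Write $Q=Q_\mu$. For $0\le a<b<c\le1$, let $H(a,b,c)$ be $Q(c)-Q(a)$ for CL. For AL let it be twice the difference between the means of $Q$ on $[b,c]$ and on $[a,b]$. The function $H$ is Lipschitz, and $\partial_cH,\,-\partial_aH\ge1/K$. By the Dvoretzky-Kiefer-Wolfowitz inequality, all heights for $X$ and $Y$ are within $C\delta'$ of $H(a/n,b/n,c/n)$, outside a negligible event.

By Lemmas 6 and 7 and Theorem 8, the cuts of $\Gamma_T(\omega)$ are $T/10$ apart and the interior ones are $(\rho T,T/30)$-marked, except with probability $C\rho$. Hence, for any set $\mathcal A$ of increasing $k$-tuples of interior cuts with $k\le4$,
$$\mathbb P(\text{some tuple of }\mathcal A\text{ lies in }\Gamma_T(\omega))\le C\rho^{-8}|\mathcal A|/n^k+C\rho.\tag{3}$$

We apply this to the quadruples whose margin, computed from $H$, is at most $\zeta=C\delta'$ in absolute value. If $a\ne0$ or $d\ne n$, monotonicity in that variable gives $|\mathcal A|/n^k\le C\zeta$. For CL with $a=0$ and $d=n$, we use monotonicity in $c$ instead.

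There remains AL with $a=0$ and $d=n$. Rescale the cuts to $[0,1]$. Let $A(b)$ be the mean of $Q$ on $[0,b]$, and let $A(c)+\kappa_c$ be its mean on $[c,1]$, so that $\kappa_c\ge1/(2K)$. Then
$$H(0,b,c)-H(b,c,1)=2\Big(\big(A(c)-A(b)\big)\frac{c+b}{c-b}-\kappa_c\Big).$$
On the set $S$ of pairs $(b,c)$ where this is at most $\zeta$ in absolute value,
$$\Big|A(b)-A(c)-\kappa_c+\frac{2c\kappa_c}{b+c}\Big|\le\zeta .$$
Suppose that $(b,c)$ and $(b,c')$ both lie in $S$. Subtracting, and multiplying by $(b+c)(b+c')$, gives $|P(b)|\le8\zeta$. Here $P$ is a polynomial of degree at most two, depending on $c,c'$, with $|P(-c)|=2c\kappa_c|c-c'|$. By Lagrange interpolation, the set of such $b$ has measure at most $C\sqrt{\zeta/(c|c-c'|)}$. Integrating over $c,c'$ and using Cauchy-Schwarz, we get $|S|^2\le C\sqrt\zeta$. Since $H$ is Lipschitz and $\zeta\ge1/n$, the corresponding lattice set has $|\mathcal A|/n^2\le C\zeta^{1/4}$.

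As $\rho^{-8}\zeta^{1/4}\le C\rho$, the following holds except with probability $C\rho^\alpha$. The blocks of $\Gamma_T(\omega)$ are clusters of both samples, and every quadruple in $\Gamma_T(\omega)$ has margins of the same sign for both. By Lemma 3 the two trees agree above these blocks. Their ultrametrics differ by at most $C\delta'$ between blocks, and both are at most $C\rho$ within a block. Thus $\mathbb E\,d_{GH}\le C\rho^\alpha$. ∎

**Remark 13 (Some regularity is necessary)** Place four bumps of width much smaller than $\delta$ at $0,1,2+\delta,3.2$, and compare them with bumps at $0,1,2-\delta,3.2$. For large samples the second highest merger is near $1.2$ in the first case. In the second it is near $2$ for CL and near $1.5$ for AL. So Theorem 2 fails for arbitrary densities.

### 5.3 Statistical Consequences

Let $\mathcal L_n(\mu)$ be the law of the CL or AL dendrogram of an $n$-sample from $\mu$. Let $\mathcal W$ be the 1-Wasserstein distance between such laws, with cost $d_{GH}$.

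**Corollary 14 (Smoothed bootstrap)** *Let $\mu\in\mathcal D(K)$. Let $\hat\mu_n$ be an estimator in $\mathcal D(K)$ that minimizes the $W_\infty$ distance to the empirical measure up to $1/n$. Then $\mathbb E\,\mathcal W(\mathcal L_n(\hat\mu_n),\mathcal L_n(\mu))\le Cn^{-\alpha}$.*

**Proof** The Dvoretzky-Kiefer-Wolfowitz and triangle inequalities give $\mathbb E\,W_\infty(\hat\mu_n,\mu)\le Cn^{-1/2}$. Apply Theorem 2. ∎

The law being estimated does not degenerate.

**Corollary 15** *Let $X$ be an $n$-sample from $\mu\in\mathcal D(K)$. For every compact metric space $Z$ and every $r>0$, we have $\mathbb P(d_{GH}(\mathfrak T(X),Z)\le r)\le C(r+1/n)^\alpha$.*

**Proof** The supremum over triples of points of their least pairwise distance is 2-Lipschitz for $d_{GH}$. For $\mathfrak T(X)$ it is the second largest merge height. Use the notation of §5.2 with $\delta'=r+n^{-1/3}$, which we may assume small. Except with probability $C\rho^\alpha$, this merger is given by cuts $a<b<c$ of $\Gamma_T(\omega)$ with $(a,c)\ne(0,n)$. Indeed, the larger child of the root has height at least $1/C$, while the blocks have height at most $C\rho$. Now apply (3) and the monotonicity of $H$ in an outer variable. ∎

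The last consequence needs only a local assumption, so it covers Gaussian mixtures.

**Corollary 16** *Let $\mu$ have a density on $\mathbb R$ that is positive and Lipschitz near $x_0$. There is a constant $C'$ with the following property for all small $r>0$. With probability at least $1-C'r^\alpha-o(1)$ as $n\to\infty$, all sample points in $[x_0-r,x_0+r]$ lie in one cluster of diameter at most $\sqrt r$.*

**Proof** Choose an interval $J$ such that $\mu$ conditioned on $J$ belongs to some $\mathcal D(K)$ and has median $x_0$. Condition on the number $N$ of points in $J$, and apply the second part of Theorem 11 to these points with $T=N\sqrt r/(3K)$. With probability tending to one, the blocks have diameter at most $\sqrt r$, and the points in question have ranks within $CrN$ of $N/2$. By Lemma 7 with $(T,N/8)$-marks and Theorem 8, $\Gamma_T(\omega)$ has a cut in that range with probability at most $C\sqrt r$. ∎

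**Remark 17 (Valleys are not found)** Suppose in addition that the density strictly decreases just before $x_0$ and strictly increases just after. At a level slightly above its value at $x_0$, there are high-density components on the two sides of $x_0$. Hartigan (1981) consistency requires that the smallest clusters containing their sample points be disjoint with probability tending to one. By Corollary 16, the upper limit of this probability tends to zero as the level approaches the bottom of the valley.

## 6. Discussion

For populations in $\mathcal D(K)$, the object that CL and AL attach stably to a population and a sample size is a probability distribution on dendrograms. This distribution can be estimated, even though a single dendrogram does not settle down.

We have not proved that $\mathcal L_n(\mu)$ converges as $n\to\infty$; our arguments do not exclude oscillation in $\log n$. The exponent $\alpha$ that they give is very small. Finally, the proof of Theorem 8 uses the order of the line, and we do not know whether stability in distribution holds in higher dimensions.

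## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal D(K)$, $Q_\mu$, $W_\infty$ | Class of populations, quantile function, distance (§1.1) |
| $h(a,b,c)$ | Height of the merger of $(a,b]$ and $(b,c]$ (§3.1) |
| $\gamma$, $\Delta$ | Margin and imbalance of a quadruple (§3.1) |
| $\Gamma_t$ | Cuts of the ordinary procedure at time $t$ (§3.1) |
| $\Lambda$ | Regularity parameter (§3.3) |
| $D(t)$ | Range of influence at time $t$ (§4) |
| $\Pi_t$ | Cuts of the chosen procedure on $[0,n]$ (§B.2) |

## Appendix B. Proofs

**Proof of Lemma 5** Suppose the first assertion holds just before some event, and let $z$ be an interior cut of the erosion of $J$. If both neighbors of $z$ are interior, then $z$ has the same neighbors in the second process, and they are interior there too. So $z$ is removed from both processes or from neither. If $z$ is adjacent to a wall, its neighbors in the second process are at least as far away, so its height there is at least as large. The second process therefore selects $z$ no earlier than the first does. Thus the assertion persists.

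The last assertion follows by induction from Lemma 3(b), because erosion merges two blocks only when there is a block on each side of them. ∎

**Proof of Lemma 6** Put $e=C\Lambda\sqrt t$, which is a small multiple of $t$. By (1), a cluster formed by time $u\le t$ has size at most $u+e$. Two blocks adjacent at time $u$ have total size at least $u-e$. The first fact gives the upper bound.

Suppose a block $B$ at time $t$ has size less than $t/10$, and say that it has a right neighbor. Then $B$ exists throughout $[t/2,t]$, and at time $u$ its right neighbor has size between $u-t/10-e$ and $u+e$. So during $(t/2,t]$ this neighbor absorbs at least two blocks, each of size at most $t/10+2e$. Just before the first absorption, the block following the absorbed one has size at least $t/2-t/10-3e$. It is contained in the second absorbed block, a contradiction.

Finally, a cluster of size at least $t/10$ is formed after time $t/20$, so its ends belong to $\Gamma_{t/20}$. ∎

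**Proof of Lemma 7** (a) Each interior cut of $\Gamma_s$ has height greater than $s$. Each gap enters at most two of these heights, with coefficient at most 2. So there are at most $(4/s)\sum\omega_i$ interior cuts. Marked cuts are among them, and the claim follows from translation invariance in a long window.

(b) Tile $I$ by windows of length $\lfloor r/2\rfloor$. By (2), they all survive to time $s$ except with the stated probability. Then the erosion of $[z-r,z+r]$ has interior cuts on both sides of $z$, and Lemma 5 applies.

(c) The marks depend on disjoint sets of gaps. The gaps in the middle third of $(z_j,z_{j+1})$ enter no mark and no earlier height. They enter $h(z_{j-1},z_j,z_{j+1})$ with coefficients at least $2/3$. Their contribution has characteristic function bounded in modulus by $(1+4\xi^2/9)^{-(r-1)/2}$, and hence density at most $C/\sqrt r$. Condition successively in $j$. ∎

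### B.1 The Proof of Theorem 8

Here $t\to\infty$ and $\Lambda=\log^2t$. Each window is placed in the middle of one three times as long, to which the words "cluster" and "regular" refer. Regularity holds with probability tending to one, and we assume it.

Suppose a window is exhausted by time $t$. Its successive left walls, followed by its last interior cut, form the **left chain** $y_0<y_1<\cdots$. A cut adjacent to a wall is never removed, so $y_j$ becomes a wall at time
$$h_j=h(y_{j-1},y_j,y_{j+1}).$$
Hence the $h_j$ increase. The blocks of the chain are clusters of size at most $2t$. The right chain is defined symmetrically, and one of the two chains covers half of the window.

**Step 1: $D(t)\le t^4$ for large $t$.** For fixed cuts, $(h_1,\dots,h_k)$ has density at most 1. Indeed, $\omega_{y_j}$ has coefficient at least 1 in $h_j$ and does not enter earlier heights. The probability of a left chain with $k$ such heights is therefore at most $(2t)^{k+1}t^k/k!$. This tends to zero for $k=10t^2$. A chain with fewer heights has length $O(t^3)$ and cannot cover half of a window of length $t^4$.

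**Step 2: $D(t)\le t^{1+o(1)}$.** Let $A=\limsup\log D(t)/\log t\le4$, and suppose $A>1$. Fix $0<\beta<1/A$ and take a window of length $\Lambda^3t^{2-\beta}$. By Step 1 and (2), with probability tending to one its walls move by at most $t$ before time $2t^{1/5}$.

Let $u\in[t^{1/5},t]$ be dyadic. By Lemmas 6 and 7, with probability tending to one, for all such $u$ the cuts $y_j$ with $h_j\in[u,2u]$ are $(u^\beta,u/30)$-marked and at distance at least $u/10$ from their neighbors in the chain. We count sequences with $k$ such heights. There are at most $t^6$ choices for the first two cuts. Once the values of the heights are fixed, (1) leaves $C\Lambda\sqrt u$ choices for each further cut. By Lemma 7, the expected number of sequences is at most
$$t^6\,(4u^{-\beta})^k\,(C/\sqrt u)^k\,(C\Lambda\sqrt u)^k\,\frac{u^k}{k!}\le t^6\,\frac{(C\Lambda u^{1-\beta})^k}{k!}.$$
For $k=\Lambda^2u^{1-\beta}$ this is smaller than any power of $1/t$. Summing over $u$, each chain has length at most $C\Lambda^2t^{2-\beta}$. So the window survives with probability tending to one, and $A\le2-\beta$. Letting $\beta\to1/A$ gives $(A-1)^2\le0$, a contradiction.

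**Step 3: opposite runs cannot overlap much.** Fix $0<\theta\le1/2$ and a window of length $t^{1+o(1)}$. With probability tending to one,
$$\text{any three consecutive clusters with sizes in }[\theta t/10,100t]\text{ have }|\Delta|>t^{2/3}.\tag{4}$$
Indeed, by Step 2 and Lemma 7(b) we may assume that their four cuts are $(t^{0.99},\theta t/30)$-marked. There are $t^{3+2/3+o(1)}$ quadruples to exclude, each marked with probability $O(t^{-3.96})$. Under (1) and (4), the margin of each such triple of clusters has the sign of $\Delta$.

A **rising run** is a sequence of consecutive clusters $B_1,\dots,B_k$ such that:

- the heights $h_i=h(B_i,B_{i+1})$ increase;
- the sums $|B_i|+|B_{i+1}|$ are within a factor $1.01$ of one another;
- each $|B_i|$ is at least $\theta t/10$ and at least $1/11$ of the largest sum.

A **falling run** is the mirror image of a rising run.

Consider a rising run with sizes at most $50t$, and let $y_i$ be the cut between $B_i$ and $B_{i+1}$. By (1), every height $h(B_{i-1}\cup B_i,B_{i+1})$ exceeds $h^*=\max_jh_j$. Let $2\le i\le k-2$. By Lemma 3(a), $y_{i+1}$ is present at time $h_i$. If $y_{i-1}$ is also present, then $y_i$ is removed at that time and $B_i\cup B_{i+1}$ is a cluster. Otherwise $y_i$ outlives $h^*$. These two outcomes must alternate along the run.

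So the run merges in pairs, apart from at most two blocks at each end. By (4), the pairs have strictly increasing sizes and form a rising run again. We may repeat this doubling until the sizes exceed $20t$.

Now suppose that a rising run and a falling run, both with sizes at most $2t$, overlap in an interval of length $1000t$. The doublings discard at most $200t$ at each end. Let $N$ be the smallest cluster of size at least $20t$ containing the midpoint of the overlap. It is a block of a doubled rising run and of a doubled falling run, each doubled at least twice. Its right neighbors $N_+$ and $N_-$ in these runs satisfy
$$|N|/1.01\le|N_-|<|N|<|N_+|\le1.01|N|.$$
They are clusters with the same left end, so $N_-$ lies in a child of $N_+$. Both children have size at most $0.51|N_+|$, a contradiction.

**Step 4: a recursion.** Put $\ell=C_2(D(\theta t)+t\log(1/\theta))$, where $C_2$ is a large absolute constant. Divide a window $I$ of length $8\ell$ into eight equal pieces. Say that a piece *faces left* if it survives to time $t$ or if its right chain covers its right half. Define *faces right* symmetrically. Every piece faces at least one way, so each event has probability at least $1/2$.

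For large $t$, the following all hold with probability at least $1/2$:

- the gaps are regular and (4) holds;
- the first and last quarters of each piece survive to time $\theta t$, by (2);
- one of the first four pieces faces left and one of the last four faces right, which fails with probability at most $1/8$.

Suppose that these hold and that $I$ is exhausted by time $t$. By Lemma 5 every piece is exhausted too. Say that the left chain of $I$ covers the first four pieces, and choose one of these that faces left.

The third quarter of this piece is covered both by the left chain of $I$ and by the right chain of the piece. By the second condition, both chains have heights in $[\theta t,t]$ there. Group these heights into ranges $[u,1.001u]$. By (1) and Lemma 6, this covers the two chains by $O(\log(1/\theta))$ rising and falling runs, respectively. If $C_2$ is large, two opposite runs overlap in length $1000t$, contradicting Step 3.

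Hence, for all $t\ge t(\theta)$,
$$D(t)\le8C_2\big(D(\theta t)+t\log(1/\theta)\big).$$
Take $\theta=1/(16C_2)$. Then $D(t)/t\le\frac12D(\theta t)/(\theta t)+C$. As $D$ is finite and nondecreasing, the theorem follows. ∎

**Proof of Lemma 10** The gap $\omega_c$ enters the margin with coefficient at least 1 in absolute value, so every fixed margin has density at most 1. For $m<\Lambda^4$, a union bound therefore suffices.

Let $m\ge\Lambda^4$. By Lemma 6, outside a negligible event the cuts of an active quadruple are at least $m/60$ apart and belong to $\Gamma_{m/120}$. By Lemmas 6 and 7 and Theorem 8, we may assume that each is either an end of $I$ or $(m/\Lambda^2,m/10^4)$-marked. At most one is an end.

By (1), $|\gamma|\le w$ implies $|\Delta|\le w+C\Lambda\sqrt m$. Quadruples without an end thus contribute at most
$$C|W|m^2(w+\Lambda\sqrt m)\cdot(4\Lambda^2/m)^4\cdot\min\{1,Cw/\sqrt m\}\le\Lambda^C|W|w/m^2.$$
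In the same way, those with an end contribute at most $\Lambda^Cw/m$.

For a fixed gap sequence bounded below by $1/K$, moving an outer cut by one changes the margin monotonically by at least $1/K$. An outer cut that is not an end then has at most $Cw$ possible positions given the other three. The same count applies without the density bound. ∎

### B.2 The Proof of Theorem 11: Small Scales

We prove both parts together.

- For the first part, *the procedure* on $[0,n]$ is the ordinary one.
- For the second part it is the erosion, and a *cluster of the sample* means a block that remains a cluster after any tie-free addition of outside points.

Lemma 3(b), with both neighboring blocks present, holds for this stronger notion, and erosion performs only such mergers. Write $\Pi_t(\omega)$ for the cuts of the procedure at time $t$. It suffices to show that the blocks of $\Pi_T(\omega)$ are clusters of the sample. Indeed, $[0,n/8]$ and $[7n/8,n]$ contain $T$-barriers except with probability $CT/n$.

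Let $n$ be large and put $\Lambda=\log^2n$. Let $\varepsilon\le1/100$ be the absolute constant chosen in §B.3, and put
$$\eta=\varepsilon/40,\quad M=n^\eta,\quad \ell=n^{2/3-2\eta},\quad Z=n^{2/3-3\eta},\quad t_0=n^{2/3-4\eta}.$$
Take independent exponentials $\omega_0,\dots,\omega_n$. Set $U_i=(\omega_0+\dots+\omega_{i-1})/\sum_j\omega_j$ and $X_i=Q(U_i)$, where $Q=Q_\mu$.

Divide the gap indices into **cells** of lengths between $\ell$ and $2\ell$. The totals of the gaps in the cells determine the subinterval of $[0,1]$ that each cell occupies. To **flatten** a cell is to replace $Q$ by its chord on that subinterval.

**Proposition 18** *One can flatten a random set of cells so that the resulting sample $\tilde X$ has the following properties. Its law is within $n^{-\alpha}$ of that of $X$ in total variation. With probability at least $1-n^{-\alpha}$, all blocks formed by the procedure on $\omega$ up to time $t_0$ are clusters of $\tilde X$. The decision to flatten a cell depends only on its subinterval, its gaps and an independent random variable.*

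**Proof** Call a quadruple of span $m\le6t_0$ **fragile** if
$$\big|\log\big(h(a,b,c)/h(b,c,d)\big)\big|\le\Lambda^2m/n.$$
The **core** of a cell is obtained by deleting $Z$ indices at each end. The cell is **bad** if the ordinary procedure on its core has a fragile active quadruple. This depends only on the ratios of the gaps in the core. For regular gaps, fragility implies $|\gamma|\le\Lambda^4m^2/n$. Summing Lemma 10 over dyadic $m$, a cell is bad with probability at most $p_0=\Lambda^C\ell/n$.

*The construction.* Condition on the cell totals. The points $U_i$ inside a cell, rescaled to $[0,1]$, form an ordered uniform sample $\xi$, independently for different cells. Rescale $Q$ on the cell to an increasing bijection $\varphi$ of $[0,1]$. Outside a negligible set of totals, $|\log\varphi'|\le C\ell/n$. Flatten the cell with probability
$$\pi(\xi)=\max_{|k|\le M}\,(1-|k|/M)\,\mathbf 1\{\varphi^k(\xi)\text{ is bad}\},$$
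where $\varphi^k$ is the $k$th iterate. Every bad cell is flattened, and $|\pi(\varphi(\xi))-\pi(\xi)|\le1/M$.

Let $\psi$ be an increasing bijection of $[0,1]$ with $|\log\psi'|\le\kappa=CM\ell/n$. The log likelihood ratio between a uniform sample of size at most $2\ell$ and its image under $\psi$ is a sum of independent terms. Under either law these are bounded by $\kappa$ and have mean $O(\kappa^2)$. By Hoeffding's inequality, the ratio is
$$1+O(\Lambda\kappa\sqrt\ell)=1+o(1/M)\tag{5}$$
outside a set that is negligible for both laws.

Apply this to the rescaled restriction of $\varphi^k$ to the core, for $|k|\le M+1$. We find that
$$\mathbb P\big(\pi(\xi)>0\text{ or }\pi(\varphi(\xi))>0\ \big|\ \text{totals, gaps outside the cores}\big)\le CMp_0.\tag{6}$$

*The law of $\tilde X$.* On a cell, the density of the law of $\tilde X$ with respect to that of $X$, evaluated at $\varphi(\xi)$, is
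$$1-\pi(\xi)+\pi(\varphi(\xi))\,J,$$
where $J$ is a likelihood ratio as in (5). This density equals 1 off the event in (6), and it is within $2/M$ of 1 outside a negligible set. The squared Hellinger distance is therefore at most $Cp_0/M$. Its sum over the cells is at most $\Lambda^C/M$, which proves the first property.

*The clusters of $\tilde X$.* We may assume that $\omega$ is regular and, by Theorem 8, that every window of length $Z/4$ survives to time $t_0$. By Lemma 3(b), it is enough to show that each quadruple active before time $t_0$ has margins of the same sign for $\omega$ and $\tilde X$.

The gaps of $\tilde X$ have the form $q_i\omega_i$. Over a quadruple of span $m$, the oscillation of $\log q_i$ is zero if the gaps lie in one flattened cell. It is at most $C\Lambda m/n$ if they lie in unflattened cells, and at most $C\ell/n$ in every case. There are three situations to consider.

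1. The quadruple is at distance at least $2Z$ from the ends of its cell. It then lies between barriers in the core, so it is active for the core. Either the cell is flattened or the quadruple is not fragile, and in both cases the sign is preserved.

2. The quadruple comes within $2Z$ of the end of a cell. By Lemma 10, no such active quadruple is fragile, except with total probability $\Lambda^CZ/\ell$. The sign is then preserved unless the quadruple crosses a junction next to a flattened cell.

3. The quadruple crosses such a junction. It is active for the window of radius $Z/2$ about the junction, and its sign can change only if the logarithm of its height ratio is at most $\Lambda\ell/n$ in absolute value. By Lemma 10 with $|W|=O(m)$, that window has such a quadruple with probability at most $\Lambda^C\ell/n$. This event depends only on gaps outside the cores. By (6), the total failure probability over all junctions is at most $\Lambda^CMp_0$.

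All the error terms are at most a negative power of $n$. ∎

### B.3 The Proof of Theorem 11: Large Scales

At larger scales flattening would be detectable. We instead move a single cut by permuting the gaps.

For $p<q$, let $R_v$ rotate the gaps with indices in $[p,q)$ cyclically by $v$ places to the right. Fix integers $1\le\sigma\le s/2$, and let $K_0$ be a large absolute constant. Call $v\in[-\sigma,\sigma]$ **admissible** for $(p,q)$ if the following holds for every gap sequence $\tilde\omega$, on any window, that agrees with $\omega$ within distance $K_0s$ of $p$ and of $q$. There is an increasing bijection $\iota:\Gamma_s(\tilde\omega)\to\Gamma_s(R_v\tilde\omega)$ which

- moves no cut by more than $\sigma$;
- fixes the cuts outside $[p-K_0s,q+K_0s]$;
- adds $v$ to the cuts in $[p+K_0s,q-K_0s]$.

By definition, admissibility depends only on the gaps near $p$ and $q$. Put $\beta=(\sigma/s)^{C_1}$. Call $(p,q)$ **flexible** if it has at least $\beta\sigma$ admissible values of each sign.

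**Lemma 19** *There are absolute constants $K_0,C_1$ such that $(p,q)$ is flexible with probability at least $1/2$, whenever $q-p\ge4K_0s$ and $\beta\sigma\ge1$.*

**Proof** Put $r=(K_0-2)s$. Consider the windows
$$[p-r,p],\quad[p+s,p+s+r],\quad[q-s-r,q-s],\quad[q,q+r].$$
If $K_0$ is large, then with probability at least $3/4$ they contain $s$-barriers $z_1,z_2,z_3,z_4$, and the gaps within $K_0s$ of $p$ or $q$ sum to at most $100K_0s$. This follows from Theorem 8, (2) and Markov's inequality. Fix such an $\omega$.

For $1\le u\le\sigma$, the sequence $R_u\omega$ has barriers $z_1,z_2+u,z_3+u,z_4$. As in Lemma 7(a), at most $CK_0$ cuts of $\Gamma_s(R_u\omega)$ lie in the two zones $(z_1,z_2+u)$ and $(z_3+u,z_4)$. Let the *type* of $u$ be the two lists of numbers $\lfloor z/\sigma\rfloor$ for these cuts. If $C_1$ is large, there are at most $1/(16\beta)$ types.

If $u$ and $u'$ have the same type, then $u'-u$ is admissible for $R_u\omega$. Indeed, the procedure is unchanged outside the outer barriers and is translated between the inner ones. In the two zones it depends only on gaps near $p$ and $q$, and equality of types matches the cuts to within $\sigma$.

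In each type, all but the $\lceil\beta\sigma\rceil$ smallest and $\lceil\beta\sigma\rceil$ largest values have enough partners on both sides. So $R_u\omega$ is flexible for at least three quarters of the values of $u$. Rotations preserve the law of $\omega$, so the probability of flexibility is at least $9/16$. ∎

Put $\lambda=1/(10C_1+10)$. Given $T\ge t_0$, define
$$\rho=T/n,\quad\Theta=\rho^{-\varepsilon},\quad s=T/\Theta^2,\quad\sigma=\rho^\lambda T,\quad w=\Theta^2\rho T,\quad L=\rho^{-1/2}T.$$
We choose $\varepsilon$ so small that each of the finitely many powers $\Theta^C$ below is at most $\rho^{-\lambda/2}$. We may assume that $\rho$ is smaller than a constant depending on $K$. Then
$$\Lambda^2\sqrt T\le w/\Theta,\qquad w\ll\rho^{1/10}T\le\beta\sigma,\qquad\sigma\ll s.\tag{7}$$
The first inequality says that $\Lambda^2nT^{-3/2}\le\Theta$. For $T\le n^{0.7}$ it holds because $nT^{-3/2}\le n^{0.15\varepsilon}$ and $\Theta\ge n^{0.3\varepsilon}$. For larger $T$ its left side is at most 1.

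Divide the gap indices into **sections** of lengths between $L$ and $2L$. The core of a section is obtained by deleting $\Theta T$ indices at each end. Let $\mathcal F$ be generated by the section totals and by any variables independent of $\omega$. A **rule** assigns a sign to each quadruple inside a section, as a function of $\mathcal F$ and of the gaps of that section.

**Proposition 20** *Let $T/\Theta\le t\le T$. For every rule there is a random set of cuts $\Pi'$ whose law is within $\rho^\alpha$ of that of $\Pi_T(\omega)$ in total variation. Moreover, with probability at least $1-\rho^\alpha$, its blocks are clusters of every gap sequence $x$ such that:*

(i) *the blocks of $\Pi_t(\omega)$ are clusters of $x$;*

(ii) *the margin for $x$ has the sign of $\Delta$ whenever the span is at most $7T$ and $|\Delta|>w$;*

(iii) *the margin for $x$ has the sign given by the rule, for each quadruple inside a section that is active for $\omega$ at a time in $[t,T]$.*

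**Proof** A **near-tie** is a quadruple of cuts of $\Gamma_s(\omega)$ with span at most $7T$ and $|\Delta|\le w$. It is **used** if its cuts are consecutive at a moment in $(t,T]$ when one of its two inner cuts is removed. It is **isolated** if, within distance $20T$ of it, both of the following hold:

- every other quadruple of $\Gamma_s(\omega)$ has $|\Delta|>6\sigma$;
- no two cuts of $\Gamma_s(\omega)$ are at a distance within $6\sigma$ of $t$ or of $T$.

To each multiple $y$ of $s$ in a core, attach the pairs
$$(p,q)=(y-3jK_0s,\ y+3jK_0s),\qquad 1\le j\le\Theta/(100K_0).$$

**Step 1: a good event.** Let $\mathcal G$ be the event that:

- $\omega$ is regular, and all windows of length $\Theta T/2$ survive to time $T$;
- every such $y$ has a flexible pair;
- every near-tie lies in a core and is isolated, and no core contains two near-ties.

The first two conditions fail with probability at most $C\rho$, by Theorem 8 and Lemma 19. Here we use that the pairs attached to $y$ are flexible independently.

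For the third condition, Lemmas 6 and 7 let us assume that the cuts of $\Gamma_s(\omega)$ are $s/10$ apart and that the interior ones are $(s/\Theta,s/30)$-marked. Any $k$ given interior cuts then occur together with probability at most $(4\Theta^3/T)^k$. Any three cuts of a near-tie determine the fourth to within $w$. We count three kinds of failure.

Near-ties not contained in a core, including those that contain $0$ or $n$, contribute at most
$$\Theta^C(n/L)(w/T)\le\Theta^C\rho^{1/2}.$$
Of two distinct near-ties, each has a cut that is not in the other. Choosing these cuts last, pairs in one core contribute at most
$$\Theta^C(n/L)(L/T)^2(w/T)^2\le\Theta^C\rho^{1/2}.$$
A near-tie that is not isolated has a cut outside the offending quadruple or pair. Choose that cut last, and note that one cut of the offending tuple is determined by its other cuts to within $6\sigma$. Such near-ties in cores contribute at most
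$$\Theta^C(n/T)(w/T)(\sigma/T)\le\Theta^C\rho^\lambda.$$
Thus $\mathbb P(\mathcal G^c)\le\rho^\alpha$.

**Step 2: the repair.** In this step and the next, all cuts are computed by the ordinary procedure on a single section. Let $\mathcal N$ be the set of regular gap sequences on the section for which every $y$ has a flexible pair and the core contains exactly one near-tie $(a,b,c,d)$, which is isolated and used. Outside $\mathcal N$ we change nothing.

On $\mathcal N$, put $z=c$ if the rule gives this near-tie a positive sign, and $z=b$ otherwise. Take a point $y$ within $s$ of $z$, and its first flexible pair $(p,q)$. Choose $v$ uniformly among the admissible values of the prescribed sign with $|v|>3w$. By (7) there are at least $\rho^{1/10}T/2$ of these. Apply $R_v$.

The bijection $\iota$ sends $z$ to $z+v$. All changed gaps and moved cuts lie within $t/20$ of $z$. By Lemma 6, $\iota$ therefore fixes every other cut of $\Gamma_t$.

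The imbalance of the near-tie changes by $v$. It now has the prescribed sign and exceeds $2w$ in absolute value. Any other nearby imbalance changes by at most $4\sigma$. By isolation, the repaired core has no near-tie, so the repaired sequence is not in $\mathcal N$.

Let $\omega'$ be the result of repairing all sections, with independent choices, and put $\Pi'=\Pi_T(\omega')$. Let $\omega''$ be obtained in the same way from the rule that gives each quadruple the sign of its own margin for $\omega$. The gaps of a repaired sequence in any interval come from at most five intervals of $\omega$. So on $\mathcal G$ both sequences are $5\Lambda$-regular.

**Step 3: $\omega'$ and $\omega''$ have nearly the same law.** Given $\mathcal F$, the sections are independent. The law $P$ of a section is invariant under permutations of its gaps. After repair, it has density $\mathbf 1_{\mathcal N^c}(1+g)$ with respect to $P$, where
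$$g(\tilde\omega)=\sum_{p,q,v}\mathbb P\big(\text{the repair chooses }(p,q,v)\ \big|\ \text{the section is }R_{-v}\tilde\omega\big).$$
Each term is at most $2/(\rho^{1/10}T)$, and there are at most $\Theta^CL/T$ pairs $(p,q)$.

Fix $(p,q)$, and suppose the term for $v$ is nonzero. Then the cuts of $\Gamma_s(\tilde\omega)$ are $s/20$ apart, and $v$ is within $w$ of the imbalance of a quadruple of these cuts lying within $10T$ of $p$. This leaves at most $\Theta^Cw$ values of $v$. Hence, for every rule,
$$g\le\Theta^C\,\frac LT\,\frac{w}{\rho^{1/10}T}\le\Theta^C\rho^{2/5}.$$
The squared Hellinger distance between the two repaired laws of a section is thus at most $\Theta^C\rho^{4/5}$. There are at most $C\rho^{-1/2}$ sections. So $\omega'$ and $\omega''$ are within $\Theta^C\rho^{3/20}$ in total variation.

**Step 4: the effect of a repair.** Assume $\mathcal G$. Each section has $T$-barriers within $\Theta T/2$ of its two ends, and repairs do not affect them. Between these barriers, the procedure on $[0,n]$ agrees up to time $T$ with the procedure on the section. Consequently every section with a used near-tie is repaired. Up to time $T$, the procedures for $\omega$ and $\omega'$ differ only between the barriers of repaired sections.

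Consider one such stretch. By isolation, (1) and (7), the bijection $\iota$ has the following properties on tuples of span at most $7T$.

(P1) It preserves the sign of every margin except that of the near-tie, which receives the prescribed sign.

(P2) It preserves the position of every height relative to $t$ and to $T$.

For tuples whose range avoids the changed gaps and moved cuts, the heights are simply unchanged.

Let $\tau\in(t,T]$ be the time at which $\omega$ uses the near-tie. Apply Lemma 3(b) to the mergers of $\omega$ before $\tau$, in order. By (P1), their images under $\iota$ are clusters of $\omega'$. By (P2) and Lemma 3(c), it follows that $\Gamma_t(\omega')=\iota\Gamma_t(\omega)$.

Just before $\tau$, one of $b,c$ has the least height, and their heights differ by at most $2w$. By isolation, the heights of $a$ and $b$ differ by more than $5\sigma$, as do those of $c$ and $d$. So $b$ is lower than $a$, and $c$ is lower than $d$. After the repair, $\iota z$ is therefore lower than both its neighbors. Its height is less than $T$, by isolation and $\tau\le T$. By Lemma 3(b), $\iota z$ is removed before time $T$.

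Thus every cut of $\Pi'$ is a cut of $\Pi_t(\omega)$ that is fixed by $\iota$.

**Step 5: conclusion.** Follow the mergers of $\omega'$ from time $t$ to time $T$, and pull them back by $\iota$, extended by the identity outside the repaired stretches. They start from $\Pi_t(\omega)$, whose blocks are clusters of $x$ by (i). By Lemma 6, all cuts involved, including any walls, lie in $\Gamma_s(\omega)$. Each merger is certified by the signs of at most two quadruples, whose pullbacks have span at most $7T$.

- If such a pullback is not a near-tie, its sign for $\omega'$ and for $x$ is that of $\Delta$, by (1), (7), (P1) and (ii).
- If it is a repaired near-tie, both signs are those of the rule, by (P1) and (iii).
- It cannot be an unrepaired near-tie, because $\omega$ would then use it too.

By Lemma 3(b), the blocks of $\Pi'$ are clusters of $x$.

The same argument with $x=\omega$ shows that the blocks of $\Pi_T(\omega'')$ are clusters of $\omega$. Applying (P2) and Lemma 3(c) in each repaired stretch, we get $\Pi_T(\omega'')=\Pi_T(\omega)$ on $\mathcal G$. Steps 1 and 3 now give the bound in total variation. ∎

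### B.4 The Conclusion of the Proof of Theorem 11

For $T\le t_0$, use Proposition 18 and a maximal coupling of $\tilde X$ with a sample from $\mu$.

Otherwise put $T_1=\min\{T,n^{2/3+4\eta}\}$. Since $T_1/t_0\le n^{\varepsilon/5}\le(n/T_1)^\varepsilon$, we may apply Proposition 20 from $t_0$ to $T_1$. Take the sections to be unions of cells, and include in $\mathcal F$ the independent variables used for flattening. The gaps of $\tilde X$ in a section are then determined by $\mathcal F$ and the gaps of $\omega$ in that section. So the signs of the margins of $\tilde X$ form a rule.

With this rule, $\tilde X$ satisfies (iii) by definition and (i) by Proposition 18. If $\omega$ is regular, the gaps of $n\tilde X$ are $(Q'(i/n)+O(\ell/n))\,\omega_i$. For spans at most $7T_1$, its margins are therefore
$$Q'(b/n)\,\Delta+O\big(\Lambda\sqrt{T_1}+T_1(T_1+\ell)/n\big)=Q'(b/n)\,\Delta+O(w/\Theta).$$
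This gives (ii).

Couple $\Pi'$ maximally with $\Pi_{T_1}$ of a new exponential sequence, and couple $\tilde X$ maximally with a sample $X$ from $\mu$. The theorem now holds at scale $T_1$.

If $T>T_1$, choose scales $T_1<T_2<\dots<T_k=T$ such that
$$T_j/n=(T_{j+1}/n)^{1+\varepsilon}\quad(j\ge2),\qquad T_1/n\ge(T_2/n)^{1+\varepsilon}.$$
From $T_j$ to $T_{j+1}$ we use a deterministic rule: the sign of the margin $\bar\gamma$ for the gap sequence $Q'(i/n)$, with zeros resolved arbitrarily.

Represent $X$ by its own exponential gaps. Summation by parts shows that, outside a negligible event, every margin of $nX$ with span $m$ equals $\bar\gamma+O(\Lambda\sqrt m)$. Also
$$\bar\gamma=Q'(b/n)\,\Delta+O(1+m^2/n).$$
Together with (7), this gives (ii). Condition (iii) can fail only if an active quadruple of span $m\ge T_1/4$ has $|\bar\gamma|\le C\Lambda\sqrt m$. By the last assertion of Lemma 10, this has probability at most
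$$\Lambda^C\,n\,T_1^{-3/2}=\Lambda^Cn^{-6\eta}.$$
Condition (i) is the conclusion of the previous step.

So Proposition 20, followed by a maximal coupling with a new exponential sequence, carries the theorem from $T_j$ to $T_{j+1}$ with an additional error $C(T_{j+1}/n)^\alpha$. These errors sum to at most $C(T/n)^\alpha$. ∎
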